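# Overselling in Truthful Auctions: Generic Inexactness and Exponential Lower Bounds for Supply Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned menu mechanisms are truthful by construction, but they may promise one item to several players. Training discourages this by charging a penalty $M$ per unit of expected over-allocation. We ask how large $M$ must be before the penalized optimum approaches the optimal feasible revenue, for independent additive players with values in $[0,1]$.

With at least two players and two items, **no finite penalty is exact** for generic smooth densities. Approximation can require a penalty **exponential** in the number $m$ of items. For two i.i.d. players, a truthful mechanism that oversells with probability at most $2^{-0.15m}$ can earn 3% more than every feasible truthful mechanism. A closed-form **repair** shows that the worst gap per item with $k$ types per player is of order $\min\{1,k/M\}$, up to a factor $O(\log k)$ on markets with two players and $O(\log k)$ items. Under Bayesian incentives and finite types, the gap is at most a $1/M$ fraction, in every dimension.

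## 1 INTRODUCTION

An auction is truthful if each player chooses from a menu that depends only on the other players' reports. A neural network can generate such menus, but it must also keep the players' choices within the supply. Two recent approaches handle this with a penalty.

**Penalty-only approaches** place the supply constraint in the platform's utility. This is how the PFM-Net paper (PFM, Appendix F.1) accommodates auctions. That paper reports that a constant penalty is exact with one bidder or one item, and leaves the general case open.

**Penalty-and-repair approaches**, represented by GemNet (Wang et al., 2024), train until over-allocation is rare and then adjust prices to remove it.

Both rely on rare overselling being worth little revenue. This seems plausible, because no player values an item above $1$, while the platform pays $M\gg1$ for every extra copy. However, a menu cannot depend on its own player's report. Avoiding a conflict at one unlikely profile may therefore require changing a menu that is offered at many likely profiles. To our knowledge, the size of this effect has not been studied.

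**Our Contributions** We first answer the exactness question of PFM in the negative, for every market size that it leaves open (Theorem 3.1). We then turn to the quantitative question of how large a penalty is needed for a given accuracy.

Even when all values lie in $\{0,\frac12,1\}$, the worst-case answer for two players and a small constant accuracy is $2^{\Theta(m)}$ (Theorems 3.2 and 5.1). The lower bound compares against all feasible truthful mechanisms, so it applies to every architecture and every repair procedure.

On the positive side, we give a different penalty that is always exact (Proposition 4.1), and a convergence rate for priors such as the uniform one (Proposition 5.2). Further related works are discussed in Appendix A.

## 2 PROBLEM SETTING

**The model** There are $n$ players and one unit of each of $m$ items. Player $i$ has a type $t_i\in[0,1]^m$ drawn from $F_i$. Types are independent across players, but one player's values for different items may be correlated. We write $|\cdot|$ for the $\ell_1$ norm of a vector or the size of a set, and $\mathbf 1$ for the all-ones vector.

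**Truthful direct mechanisms** A mechanism consists of Borel allocations $x_i(t)\in[0,1]^m$ and payments $p_i(t)$, defined on all profiles. Let $u_i(t)=\langle t_i,x_i(t)\rangle-p_i(t)$. The mechanism is *truthful* if $u_i\ge0$ and

$$u_i(\tau,t_{-i})\ \ge\ u_i(t)+\langle \tau-t_i,\,x_i(t)\rangle\qquad\text{for all } i,t,\tau. \tag{IC}$$

Raising $p_i$ by $u_i(0,t_{-i})$ preserves truthfulness, so we may assume $0\le p_i\le m$. The expected total payment is denoted by $\mathrm{Rev}$. Every menu below includes the option of buying nothing for free.

**Allocation constraints** The *excess* at a profile is

$$e(t)=\sum_{j=1}^m\Big(\sum_{i=1}^n x_{ij}(t)-1\Big)_+ .$$

This is the $\ell_1$ distance to the feasible allocations. Using Euclidean distance instead changes the penalty by a factor of at most $\sqrt{nm}$. A mechanism *oversells* at $t$ if $e(t)>0$, and is *feasible* if it never oversells.

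**Our goal** For a penalty $M\ge1$, define

$$V_M=\mathrm{Rev}-M\,\mathbb E[e],\qquad \mathrm{OPT}_M=\sup_{\text{truthful}}V_M,\qquad \mathrm{OPT}=\sup_{\text{truthful, feasible}}\mathrm{Rev}.$$

We study the gap $\Delta_M=\mathrm{OPT}_M-\mathrm{OPT}$, which is nonnegative and nonincreasing in $M$. The penalty is *exact* if $\Delta_M=0$.

## 3 CHARACTERIZATION OF SUPPLY PENALTIES

With one player, overselling is impossible. With one item, $M=1$ is exact, because revenue is bounded by ironed virtual surplus and ironed virtual values are at most $1$ (Myerson, 1981). These are the only market sizes in which every prior has an exact penalty.

Let $\mathcal D$ be the set of probability densities in $C^\infty(\mathbb R^m)$ that vanish outside $[0,1]^m$. It is completely metrizable under uniform convergence of all derivatives.

**Theorem 3.1.** *Let $n,m\ge2$. There is a dense $G_\delta$ subset of $\mathcal D^n$ on which every density is positive on $(0,1)^m$ and*

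$$\Delta_M>0\qquad\text{for every finite } M .$$

*For these priors, $\mathrm{OPT}$ is unchanged if feasibility is required only almost surely.*

For such a prior, the platform strictly prefers to oversell with positive probability, whatever the penalty. The gain in Theorem 3.1 may be small. The next theorem shows that it can be a constant fraction of revenue.

**Theorem 3.2.** *For every sufficiently large multiple $m$ of $10$, there are two i.i.d. players with types in $\{0,\frac12,1\}^m$ such that:*

- *every feasible truthful mechanism has revenue at most $\frac{33}{40}m$;*
- *some truthful mechanism has revenue at least $(\frac{34}{40}-o(1))m$ and oversells with probability at most $2^{-0.15m}$.*

*In particular, $\mathrm{OPT}_M\ge1.03\,\mathrm{OPT}$ for all $M\le2^{m/7}$.*

A validation set of $2^{m/7}$ sampled profiles would, with high probability, show no overselling by the second mechanism.

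Both theorems use the same obstruction. A common type $a$ buys a discounted package. A type $b$ also likes this package, so $b$ must be left a positive utility. If $b$ received that utility without a certain contested item, another common type $d$ would imitate her. The platform must therefore either give $b$ the contested item or lose revenue from $a$ or $d$. At rare profiles, both players are in the position of $b$.

## 4 METHODOLOGY

Dividing allocations by the realized demand destroys truthfulness, as Wang et al. (2024) observe. An elementary remedy is to divide each player's whole menu by a factor that her own report cannot affect.

**Proposition 4.1.** *Let $(x,p)$ be truthful, and let $\bar e_i$ be Borel functions with $\bar e_i(t_{-i})\ge e(t)$ for all $t$. Then*

$$\big(\hat x_i(t),\hat p_i(t)\big)=\frac{\big(x_i(t),p_i(t)\big)}{1+\bar e_i(t_{-i})}$$

*is truthful and feasible. Its revenue is at least $\mathrm{Rev}-m\sum_i\mathbb E[\bar e_i]$.*

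A feasible mechanism admits $\bar e_i=0$. Hence the supremum of this lower bound over $(x,p,\bar e)$ equals $\mathrm{OPT}$. In other words, weight $m$ is exact if the penalty takes the worst case over each player's own report and averages only over her opponents.

## 5 JUSTIFICATION OF THE REPAIR

**Finite type spaces.** The repair gives the correct dependence on both the penalty and the number of types.

**Theorem 5.1.** *If every $F_i$ has at most $k$ support points, then*

$$\Delta_M\le m\cdot\min\{1,\ n^2mk/M\}.$$

*Conversely, there is an absolute constant $c>0$ with the following property. For all $k\ge4$ and $M\ge1$, some market with two i.i.d. players, at most $k$ types and $m=O(\log k)$ items has*

$$\Delta_M\ge c\,m\cdot\min\{1,\ k/M\}.$$

Fix $0<\varepsilon<1/40$. For two players with values in $\{0,\frac12,1\}$ and $m$ as in Theorem 3.2, the least penalty that guarantees $\Delta_M\le\varepsilon m$ therefore lies between $2^{m/7}$ and $4m3^m/\varepsilon$.

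**Continuous type spaces.** Smoothing the mechanism before repairing it gives a rate for well-behaved densities.

**Proposition 5.2.** *Suppose that each $F_i$ has a Lipschitz density on $[0,1]^m$ that is bounded away from zero. Then $\Delta_M=O(M^{-1/m})$, with a constant depending on the prior.*

**Comparison with Bayesian mechanisms.** Define $\mathrm{OPT}^B$ and $\mathrm{OPT}^B_M$ by imposing the incentive and participation constraints only in expectation over opponents.

**Proposition 5.3.** *For finitely supported priors, $\mathrm{OPT}^B\ge(1-1/M)\,\mathrm{OPT}^B_M$.*

This is an application of the surrogate-matching argument of Rubinstein & Weinberg (2015). It shows that $M=100$ suffices for 1% accuracy under Bayesian incentives. The exponential penalty in Theorem 3.2 is thus caused by dominant strategies.

# APPENDIX

## A FURTHER RELATED WORKS

**Learned Menus** The closest works are PFM and Wang et al. (2024). The latter proves that its price adjustment restores feasibility, and evaluates the resulting revenue experimentally. Theorem 3.2 shows that a small over-allocation rate alone does not guarantee a small revenue loss for any such adjustment.

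**Duality** Exact penalties correspond to bounded Lagrange multipliers (Bertsekas, 1975). Zuo (2017) and Jiang et al. (2026) study duals of the dominant-strategy auction problem, and Kolesnikov et al. (2022) study the Bayesian dual. Our results concern how large the multipliers on supply must be.

**Bayesian and Dominant-Strategy Revenue** Yao (2017) separates the two optima for binary values, and Yin (2026) does so for uniform values. Those comparisons relax incentives and keep feasibility. In Theorems 3.1 and 3.2, both mechanisms being compared are exactly dominant-strategy truthful.

**Borrowed Techniques** Conflicts at unlikely profiles already matter for one item when players are correlated (Papadimitriou & Pierrakos, 2011). Our players are independent. Types indexed by random sets appear in Dughmi et al. (2014), and surplus extraction through concentration appears in Armstrong (1999). The matching argument behind Proposition 5.3 was developed by Hartline et al. (2011), Bei & Huang (2011), Daskalakis & Weinberg (2012) and Rubinstein & Weinberg (2015).

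## B SUPPLEMENTARY DEFINITIONS

In both markets, $q$ is a probability and $\pi=(1-q)/2$. We write $W(t)=\sum_j\max\{t_{1j},t_{2j}\}$.

### B.1 THE SMALL MARKET

Fix $q\le1/5$, $s>0$ and $\theta\ge1/2$ with $\theta+8s<1$. A label $(c_1,c_2)$ denotes the point $\theta\mathbf 1+s(c_1,c_2,0,\dots,0)$. The *cluster* at a point is the closed cube of half-side $\rho$ around it, carrying a rescaled copy of a fixed smooth probability density. Players 1 and 2 draw their types from the following clusters.

| Probability | $\pi$ | $\pi$ | $q$ |
|---|---|---|---|
| Player 1 | $a=(2,5)$ | $d=(6,1)$ | $b=(8,2)$ |
| Player 2 | $a'=(7,3)$ | $d'=(0,0)$ | $b'=(1,4)$ |

Any further players have values below $\theta$. Note that $b\ge d$ and $b'\ge d'$ coordinatewise.

### B.2 THE LARGE MARKET

Let $r$ be even. There are $m=5r$ items: a set $I$ of $4r$ *main* items and a set $J$ of $r$ *side* items. Let $\mathcal S$ be a nonempty family of $2r$-subsets of $I$, closed under $S\mapsto S^c=I\setminus S$. Two players independently draw the following types, with $S$ uniform in $\mathcal S$.

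| Type | Probability | Value of a main item | Value of a side item |
|---|---|---|---|
| $a$ | $\pi$ | $1/2$ | $1$ |
| $d$ | $\pi$ | $1$ | $0$ |
| $b_S$ | $q$ in total | $1$ on $S$, $0$ on $S^c$ | $1$ |

Fix an integer $0<\gamma\le r/4$ and let $L=3r/2-\gamma$. For independent uniform $S,T\in\mathcal S$, define

$$y=|S\setminus T|=|T\setminus S|,\qquad \alpha=\Pr[\,|y-r|>\gamma\,],\qquad\beta=\Pr[y>L].$$

## C SUPPLEMENTARY LEMMAS

### C.1 REVENUE IN THE SMALL MARKET

**Lemma C.1.** *In the small market, the following hold as $\rho\to0$.*

1. *Every feasible truthful mechanism has $\mathrm{Rev}\le\mathbb EW-3s\pi q-s\pi q/6+O(\rho)$, uniformly over mechanisms.*
2. *There are menus for players 1 and 2, each depending only on the opponent's cluster, with $V_M\ge\mathbb EW-3s\pi q-Mq^2-O(\rho)$. Every option costs at least $\theta-6\rho$ per item.*

*Proof.*

**The first statement** Draw one point from each of the six clusters independently, and fix the types of the further players. We use the labels for these points and omit errors of order $\rho$.

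At each of the nine profiles, each of items 1 and 2 has a highest-value player who leads by at least $s$. Let $\ell$ be the total amount of these two items not given to their highest-value players. Put $v_i=u_i/s$ and $\sigma=\ell+v_1+v_2\ge0$. The total payment is at most $W-s\sigma$.

Against $d'$, (IC) gives

$$v_1(b,d')\ge\langle(2,1),x_1(d,d')\rangle\ge3-2\ell(d,d').$$

Therefore

$$\sigma(b,d')+2\sigma(d,d')\ge3. \tag{1}$$

Against $b'$, (IC) gives

$$v_1(b,b')\ge\langle(6,-3),x_1(a,b')\rangle\ge3-6\ell(a,b'),$$

$$v_1(d,b')\ge v_1(b,b')-2-x_{12}(b,b').$$

Hence $x_{12}(b,b')\ge1-6\sigma(a,b')-\sigma(d,b')$.

Adding player 2's two constraints between $a'$ and $b'$, against $b$, gives

$$x_{22}(b,b')\ge\langle(-6,1),x_2(b,b')\rangle\ge\langle(-6,1),x_2(b,a')\rangle\ge1-6\ell(b,a').$$

The last step uses $x_{21}\le1-x_{11}$. Feasibility for item 2 at $(b,b')$ now implies

$$6\sigma(a,b')+\sigma(d,b')+6\sigma(b,a')\ge1. \tag{2}$$

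The five profiles in (1) and (2) are distinct. The profile $(d,d')$ has probability $\pi^2\ge2\pi q$, and each of the others has probability $\pi q$. Thus $\mathbb E\sigma\ge(3+\frac16)\pi q$. Averaging over the fixed types proves the statement.

**The second statement** In the table below, an entry $A:c$ offers the set $A$ at price $\theta|A|+sc$, less a discount. The discount is $6\rho$ for one item and $3\rho$ for two. Player 1 may also buy any of items $3,\dots,m$ at $\theta-\rho$ each, and she buys them all.

| Player | Opponent | Menu | Choices of $a,d,b$ (or $a',d',b'$) |
|---|---|---|---|
| 1 | $a'$ | $\{1\}:8,\ \{2\}:5$ | $\{2\},\ \emptyset,\ \{1\}$ |
| 1 | $d'$ | $\{1,2\}:7$ | $\{1,2\},\ \{1,2\},\ \{1,2\}$ |
| 1 | $b'$ | $\{1\}:6,\ \{1,2\}:7$ | $\{1,2\},\ \{1\},\ \{1,2\}$ |
| 2 | $a$ | $\{1\}:7$ | $\{1\},\ \emptyset,\ \emptyset$ |
| 2 | $d$ | $\{2\}:4,\ \{1,2\}:10$ | $\{1,2\},\ \emptyset,\ \{2\}$ |
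| 2 | $b$ | $\{2\}:3$ | $\{2\},\ \emptyset,\ \{2\}$ |

For small $\rho$, each listed choice beats every alternative in the table by at least $3\rho$ at the cluster center. Moving within the cluster changes a comparison by at most $2\rho$, so the choices are optimal throughout.

Up to $O(\rho)$, the total payment is $W$ at seven of the profiles. It is $W-3s$ at $(b,d')$, and $W+\theta-2s\ge W$ at $(b,b')$. The only excess is one unit at $(b,b')$, which has probability $q^2$. $\square$

### C.2 REVENUE IN THE LARGE MARKET

**Lemma C.2.** *In the large market:*

1. *$\mathrm{OPT}\le r\big(4+\tfrac12q(1-q)\big)$.*
2. *Some truthful mechanism has $\mathrm{Rev}\ge r\big(4+q(1-q)\big)-q^2(3\gamma+4r\alpha)$ and oversells with probability at most $q^2\beta$.*

*Proof.*

**The first statement** Each main item belongs to half of the sets in $\mathcal S$, so $\mathbb E|S\cup T|=3r$. For the pairs $aa,dd,ad,ab,db,bb$, the mean of $W/r$ is therefore $3,4,5,4,5,4$, respectively. This gives

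$$\mathbb EW=r(17\pi^2+18\pi q+4q^2)=r\big(\pi^2+4+q(1-q)\big). \tag{3}$$

Take a feasible truthful mechanism. Let $\ell=W-\sum_i\langle t_i,x_i\rangle\ge0$ be its welfare loss, and put $\sigma=\ell+u_1+u_2$. The total payment is $W-\sigma$. For an allocation vector $x$, write $x[A]=\sum_{j\in A}x_j$.

First let $X=x_1(a,a)+x_2(a,a)$. Then

$$\ell(a,a)=3r-\tfrac12X[I]-X[J].$$

By (IC), $u_1(d,a)+u_2(a,d)\ge\frac12X[I]-X[J]$. Since $X[J]\le r$, we obtain

$$\sigma(a,a)+\sigma(d,a)+\sigma(a,d)\ge r. \tag{4}$$

Next fix $T\in\mathcal S$, let $t^*=(b_{T^c},b_T)$, and put $x=x_1(a,b_T)$. Counting the loss on main items, and then applying (IC) twice, gives

$$\begin{aligned}
\ell(a,b_T)&\ge r-\tfrac12x[T^c]+\tfrac12x[T],\\
u_1(t^*)&\ge\tfrac12x[T^c]-\tfrac12x[T],\\
u_1(d,b_T)&\ge u_1(t^*)-x_1(t^*)[J].
\end{aligned}$$

Their sum yields $\sigma(a,b_T)+\sigma(d,b_T)\ge r-x_1(t^*)[J]$. The same argument applies to player 2 against $b_{T^c}$. At most $r$ side items are allocated at $t^*$, so

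$$\sigma(a,b_T)+\sigma(d,b_T)+\sigma(b_{T^c},a)+\sigma(b_{T^c},d)\ge r. \tag{5}$$

Average (5) over $T$. Together with (4), this gives $\mathbb E\sigma\ge r(\pi^2+\pi q)$. Subtracting from (3) proves the statement.

**The second statement** Offer every $x\in\{0,\frac12,1\}^m$ at the *list price* $|x|$. No type gains positive utility from these options. Add the following packages.

- Against $a$, package A contains a quarter of each main item and half of each side item. Its price is $r$.
- Against $b_T$, package B contains $T^c\cup J$. Its price is $2r$.
- Against $b_T$, there is a package $\mathrm C_{U,V}$ for every $U\subseteq T^c$ with $|U|\le L$ and every $V\subseteq T$. It contains $U$ and half of each item in $V\cup J$. Its price is $L+|V|/2$.

Package A gives utility zero to every type in the support. Package B gives zero to $a$ and $d$, and $y-r$ to $b_S$. A package C gives at most $(r-L)/2\le0$ to $a$, at most zero to $d$, and at most $y-r+\gamma$ to $b_S$. If $y\le L$, the last bound is attained by $U=S\setminus T$ and $V=S\cap T$.

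The following choices are therefore optimal and feasible.

| Pair | Choices | Total payment |
|---|---|---|
| $a,a$ | both take A | $2r$ |
| $d,d$ | both take half of each main item at list price | $4r$ |
| $d,a$ or $d,b_T$ | $d$ takes $I$ and the other takes $J$, at list prices | $5r$ |
| $a,b_T$ | $a$ takes B, and $b_T$ takes $T$ at list price | $4r$ |

It remains to consider $(b_S,b_T)$. If $y<r-\gamma$, both players buy nothing. If $r-\gamma\le y\le L$, they take $\mathrm C_{S\setminus T,\,S\cap T}$ and $\mathrm C_{T\setminus S,\,S\cap T}$, which are compatible. In all other cases, including reports outside the support, let the players make any optimal choice.

On the support, overselling thus requires two $b$ types with $y>L$. When $|y-r|\le\gamma$, the two $b$ types pay $2L+2r-y\ge4r-3\gamma$ in total. All prices are nonnegative, so

$$\mathrm{Rev}\ge r(16\pi^2+18\pi q)+q^2(1-\alpha)(4r-3\gamma),$$

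which implies the stated bound. $\square$

### C.3 SMOOTHING

**Lemma C.3.** *Suppose the densities are Lipschitz on $[0,1]^m$. For $0<\eta\le\frac12$, put $t'=(1-\eta)t+\eta\xi$, where $\xi$ is uniform on $[0,1]^{nm}$. For every truthful mechanism, there is a truthful mechanism with revenue at least $\mathrm{Rev}-O(\eta)$ whose excess at each $t$ is at most $\mathbb E_\xi\, e(t')$. The implied constant depends only on the prior.*

*Proof.* Give player $i$ the allocation $\mathbb E_\xi\,x_i(t')$ and charge her

$$\mathbb E_\xi\big[p_i(t')-\eta\langle\xi_i,x_i(t')\rangle\big]\big/(1-\eta).$$

For each $\xi$, her utility from any report equals the original utility of type $t_i'$ from the correspondingly transformed report, divided by $1-\eta$. This proves truthfulness. The bound on the excess is Jensen's inequality.

For fixed $\xi$, the density of $t'$ differs from the prior density by $O(\eta)$ on a subcube whose complement has volume $O(\eta)$. The two laws are therefore within $O(\eta)$ in total variation. Payments are bounded, so the revenue bound follows. $\square$

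## D OMITTED PROOFS

### D.1 PROOF OF THEOREM 3.1

*Proof.* For an integer $M\ge1$, let $\mathcal U_M\subseteq\mathcal D^n$ be the set where $\Delta_M>0$. Both $\mathrm{OPT}$ and $\mathrm{OPT}_M$ are suprema of expectations of uniformly bounded functions, over classes that do not depend on the prior. They are therefore continuous in total variation, and $\mathcal U_M$ is open.

Positivity on a given closed cube inside $(0,1)^m$ is an open and dense condition. If each $\mathcal U_M$ is dense, Baire's theorem gives the required set.

For a prior in that set, an almost surely feasible mechanism has $e=0$ Lebesgue-almost everywhere. Lemma C.3 then makes it feasible everywhere at arbitrarily small cost, which proves the last assertion.

It remains to prove that $\mathcal U_M$ is dense. We place the small market above the given types. We separate it from them by intermediate levels, which will make the cost of modifying its menus negligible.

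**Step 1: the perturbation.** Fix $f\in\mathcal D^n$ and an order of differentiability $\nu$. Replacing $f_i(\tau)$ by $\lambda^mf_i(\lambda\tau)$ with $\lambda$ slightly above $1$, we may assume that all supports lie in $[0,\theta_0]^m$ for some $\theta_0\in[\frac12,1)$. Set

$$N=m+\nu+1,\quad g=\frac{1-\theta_0}{2N+4},\quad\theta_l=\theta_0+2gl,\quad s=\frac g{100},\quad q=\frac{s}{30M}.$$

These quantities stay fixed as $\rho\to0$. Put $w=\rho^N$, and define the following levels.

- Level $0$ is $[0,\theta_0]^m$.
- For $1\le l\le N$, level $l$ is the cluster at $\theta_l\mathbf 1$.
- Level $N+1$ is the player's part of the small market, with $\theta=\theta_{N+1}$.

For players 1 and 2, give each level $l\ge1$ probability $ws^l$, and distribute the remaining probability according to $f_i$. Leave the other players unchanged. The densities change by $O(w\rho^{-m-\nu})=O(\rho)$ in $C^\nu$. It suffices to show that the new prior has $\Delta_M>0$ for all small $\rho$.

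For player 1 or 2 and $l\ge1$, let $H_l$ be the union of her levels $l,\dots,N+1$. Its probability $w_l$ is $\Theta(w)$. Call every cluster *heavy* except those at $b$ and $b'$. When $2\rho\le s$, the following facts hold.

- **(G1)** Every coordinate of a type in $H_l$ exceeds every coordinate of any player's type below level $l$ by at least $g$. For $l\ge2$, coordinates in levels $l$ and $l-1$ differ by at most $3g$.
- **(G2)** Every type in $H_l$ dominates a type in a heavy cluster of level $l$. Each such cluster has conditional probability at least $(1-s)\pi\ge\frac13$ given $H_l$.
- **(G3)** For every $\tau'$ in level $l$, we have $\mathbb E[\|\tau-\tau'\|_\infty\mid\tau\in H_l]\le8s+2\rho+s\le g/10$.

Suppose that $\Delta_M=0$. Choose a feasible truthful mechanism $(x,p)$ with $\mathrm{Rev}\ge\mathrm{OPT}-w^3$. Then no truthful mechanism improves on its value $V_M$ by more than $w^3$.

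**Step 2: selling everything to a high player.** Fix $1\le l\le N+1$, a player $i\in\{1,2\}$, and opponents $t_{-i}$ who are all below level $l$. Suppressing $t_{-i}$, write

$$z(\tau)=m-|x_i(\tau)|,\qquad h(\tau)=|\tau|-u_i(\tau).$$

Condition (IC) becomes

$$h(\tau)-h(\tau')\le\langle\tau-\tau',\,\mathbf 1-x_i(\tau')\rangle. \tag{6}$$

Thus $h$ is continuous and nondecreasing. By (G2), the minimum $P=\min_{H_l}h$ is attained at a point $\tau^*$ of a heavy cluster $C$ of level $l$.

Offer all items together at price $P$. Type $\tau$ gains $h(\tau)-P$ by switching to this offer. This gain is nonnegative on $H_l$ and nonpositive below level $l$.

Let $R(\tau)$ be the original total payment of all players. For $\tau\in H_l$, participation, feasibility and (G1) imply

$$R(\tau)\le p_i(\tau)+\langle\tau-g\mathbf 1,\,\mathbf 1-x_i(\tau)\rangle=h(\tau)-gz(\tau).$$

For $\tau'\in C$, two applications of (6) give

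$$h(\tau)\le P+2\rho z(\tau^*)+\|\tau-\tau'\|_\infty\,z(\tau').$$

Average over independent $\tau\in H_l$ and $\tau'\in C$. Using (G2), (G3) and $\frac13-\frac1{10}\ge\frac15$, we get

$$P-\mathbb E[R\mid H_l]\ \ge\ \tfrac g5\,\mathbb E[z\mid C]-2\rho z(\tau^*). \tag{7}$$

Finally, let $l\ge2$ and let $\tau''$ lie in level $l-1$. Adding (6) in both directions gives

$$\langle\tau^*-\tau'',\mathbf 1-x_i(\tau^*)\rangle\le\langle\tau^*-\tau'',\mathbf 1-x_i(\tau'')\rangle.$$

By (G1), it follows that

$$z(\tau^*)\le3z(\tau''). \tag{8}$$

**Step 3: the unallocated share decays along the levels.** Let $Z_0=2m$, and for $1\le l\le N$ let

$$Z_l=\sum_{i=1}^2\mathbb E\big[m-|x_i(t)|\ \big|\ t_i\text{ is in level }l\big].$$

For a given $l$, call player 1 or 2 *high* if her report lies in $H_l$. Define a mechanism $\mathcal M_l$ as follows.

- A player with a high opponent receives nothing and pays nothing.
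- Any other player keeps her original menu.
- If that player is 1 or 2, she may instead buy everything at $P=\min_{H_l}h$. She does so if she is high or strictly prefers it, and otherwise keeps her original outcome.

Each menu depends only on the opponents, so $\mathcal M_l$ is truthful. Almost surely, it does not oversell, and it agrees with $(x,p)$ when nobody is high.

Profiles with two high players lose at most $mw_l^2$ in expected revenue. On profiles with one high player, apply (7) and (8), using $z\le m$ when $l=1$. For $l\le N$, the cluster $C$ is all of level $l$, so independence gives

$$w^3\ \ge\ w_l\Big[\tfrac g5\,(Z_l-2mw_l)-6\rho Z_{l-1}\Big]-mw_l^2 .$$

Hence $Z_l=O(\rho Z_{l-1}+w)$. Iterating the fixed number $N$ of times yields

$$Z_N=O(\rho^N+w)=O(w).$$

**Step 4: overselling at the top level.** Take $\mathcal M_{N+1}$ with one change. When player 1 or 2 has a high opponent, offer her the menu of Lemma C.1(2). This mechanism is truthful. Types below level $N+1$ buy nothing from the new menus, because every item costs them more than its value.

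By (7) and (8), profiles with exactly one high player reduce $V_M$ by at most

$$6\rho\,w_{N+1}Z_N=O(\rho w^2).$$

By the two parts of Lemma C.1, profiles with two high players increase $V_M$ by at least

$$w_{N+1}^2\Big(\frac{s\pi q}6-Mq^2-O(\rho)\Big)\ \ge\ w_{N+1}^2\Big(\frac{sq}{30}-O(\rho)\Big).$$

The net improvement is $\Omega(w^2)$. This exceeds $w^3$ for small $\rho$, a contradiction. $\square$

### D.2 PROOF OF THEOREM 3.2

*Proof.* Use the large market with $q=\frac12$, with $\gamma=\lceil r^{2/3}\rceil$, and with $\mathcal S$ consisting of all $2r$-subsets of $I$. Lemma C.2 gives $\mathrm{OPT}\le33r/8=33m/40$.

Here $y$ is hypergeometric, with

$$\Pr[y=j]=\binom{2r}j^2\Big/\binom{4r}{2r}.$$

Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives

$$\Pr[\,|y-r|>\gamma\,]\le2\exp(-\gamma^2/r). \tag{9}$$

Thus $\alpha=o(1)$, and the mechanism of Lemma C.2 has revenue at least $(17/4-o(1))r=(34/40-o(1))m$.

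Let $\mathrm{Ent}$ denote binary entropy. The bounds $\binom{2r}j\le2^{2r\,\mathrm{Ent}(j/2r)}$ and $\binom{4r}{2r}\ge2^{4r}/(4r+1)$ imply

$$\beta\le(2r+1)(4r+1)\,2^{-4r(1-\mathrm{Ent}(L/2r))}.$$

We have $L/2r\to3/4$ and $\frac45(1-\mathrm{Ent}(3/4))>0.1509$. Hence $\beta\le2^{-0.15m}$ for large $m$.

With two players the excess is at most $m$, so the expected penalty is $o(1)$ when $M\le2^{m/7}$. The last claim follows from $34/33>1.03$. $\square$

### D.3 PROOF OF PROPOSITION 4.1

*Proof.* Player $i$'s utility from every report is multiplied by the same positive number, so truthfulness is preserved. For each item $j$,

$$\sum_i\hat x_{ij}(t)\le\frac{\sum_ix_{ij}(t)}{1+e(t)}\le1 .$$

Finally, $0\le p_i\le m$ gives $p_i-\hat p_i\le m\bar e_i$. $\square$

### D.4 PROOF OF THEOREM 5.1

*Proof.*

**Upper bound** Take any truthful mechanism. Participation gives $\sum_ip_i\le\sum_i|x_i|\le m+e$. The penalized objective is therefore at most $m$ at every profile, and $\Delta_M\le m$.

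Let $\kappa=nm/M$. Let $G_i$ be the set of types of player $i$ with probability at least $\kappa$, and let $G=\prod_iG_i$. Profiles outside $G$ have probability at most $nk\kappa$. They contribute at most $mnk\kappa=n^2m^2k/M$ to $V_M$. If $G$ is empty, we are done.

Otherwise, apply the scaling of Proposition 4.1 on $G$, with

$$\bar e_i(t_{-i})=\max_{\tau\in G_i}e(\tau,t_{-i})\le\frac1\kappa\sum_{\tau\in G_i}F_i(\tau)\,e(\tau,t_{-i}).$$

The expected revenue lost on $G$ is at most $(nm/\kappa)\,\mathbb E[e\,1_G]=M\,\mathbb E[e\,1_G]$. This is exactly the penalty previously paid on $G$.

Extend the scaled mechanism to all profiles as follows. A player receives nothing if some opponent $i'$ reports outside $G_{i'}$. Otherwise she chooses from her finite scaled menu, keeping the prescribed outcome when her own report is in $G_i$. Outside $G$ at most one player is served, so the extension is truthful and feasible. Its revenue is at least $V_M-n^2m^2k/M$.

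**Lower bound** Let $K=\lfloor(k-2)/2\rfloor\ge k/5$. Choose a multiple $r=O(\log k)$ of $100$ with $2K^2\exp(-r/10^4)<1$, and let $\gamma=r/100$.

By (9) and a union bound, there are $K$ subsets of $I$ of size $2r$ such that every pair of them satisfies $|y-r|\le\gamma$. Let $\mathcal S$ consist of these sets and their complements. Complementing one set replaces $y$ by $2r-y$. Hence the only exceptional pairs are $S=T$ and $S=T^c$, which gives $\alpha=1/K$ and $\beta=1/(2K)$. Each player has $2K+2\le k$ types.

Take $q=\min\{\frac12,K/(56M)\}$. Lemma C.2 gives

$$\Delta_M\ \ge\ \frac{rq(1-q)}2-q^2\Big(\frac{3r}{100}+\frac{4r}K+\frac{5rM}{2K}\Big)\ \ge\ rq\Big(\frac14-\frac3{200}-\frac{7qM}K\Big)\ \ge\ \frac{rq}{10}.$$

Since $r=m/5$ and $q\ge\min\{1,k/M\}/280$, the claim follows. $\square$

### D.5 PROOF OF PROPOSITION 5.2

*Proof.* Smooth a truthful mechanism by Lemma C.3. Given $t_i$, the type $t_i'$ is uniform on a cube of side $\eta$. The excess of the smoothed mechanism is therefore at most

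$$\bar e_i(t_{-i})=\eta^{-m}\,\mathbb E_\xi\int_{[0,1]^m}e(\tau,t'_{-i})\,d\tau .$$

The density of $t'_{-i}$ is bounded above uniformly in $\eta\le\frac12$, and the prior density is bounded below. Hence $\mathbb E[\bar e_i]\le C\eta^{-m}\mathbb E[e]$ for a constant $C$ depending only on the prior. After normalizing payments as in Section 2, Proposition 4.1 gives

$$\mathrm{OPT}\ge\mathrm{Rev}-O(\eta)-nmC\eta^{-m}\,\mathbb E[e].$$

For large $M$, choose $\eta=(nmC/M)^{1/m}$ and take the supremum over truthful mechanisms. $\square$

### D.6 PROOF OF PROPOSITION 5.3

*Proof.* Take a Bayesian truthful mechanism with interim allocations $X_i$, payments $P_i$ and utilities $U_i\ge0$. Ration every oversold item proportionally, and let $X_i'\le X_i$ be the resulting interim allocations. The deficits $\delta_i=\mathbb E|X_i-X_i'|$ sum to $\mathbb E[e]$.

Fix a player $i$ and let $\eta=1/M$. Give each pair consisting of a type $\tau$ and a *surrogate* $\tau'$ the weight

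$$\omega(\tau,\tau')=\langle\tau,X_i'(\tau')\rangle-(1-\eta)P_i(\tau').$$

Let $\mu\ge0$ maximize $\sum\mu\,\omega$, subject to both marginals being at most $F_i$. Linear programming duality gives functions $v,c\ge0$ with $v(\tau)+c(\tau')\ge\omega(\tau,\tau')$. Equality holds where $\mu>0$, and $v(\tau)=0$ whenever $\tau$ is not fully matched.

Match a report $\tau$ to $\tau'$ with probability $\mu(\tau,\tau')/F_i(\tau)$. An unmatched report gets a surrogate drawn from the unused part of the second marginal. Doing this independently for all players makes the surrogate profile distributed according to the prior.

Run the rationed allocation on the surrogates. A matched player receives her surrogate's allocation and pays $(1-\eta)P_i(\tau')+c(\tau')$. An unmatched player receives and pays nothing. The mechanism is feasible. Type $\tau$ obtains $v(\tau)\ge0$ by reporting truthfully, and at most $v(\tau)$ from any other report.

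The identity matching is admissible, and the original incentive constraints give $\omega(\tau,\tau')\le U_i(\tau)+\eta P_i(\tau')$. Therefore

$$\mathbb EU_i+\eta\,\mathbb EP_i-\delta_i\ \le\ \sum\mu\,\omega\ \le\ \mathbb EU_i+\eta\sum\mu(\tau,\tau')P_i(\tau').$$

Player $i$ thus pays at least $(1-\eta)(\mathbb EP_i-M\delta_i)$ in expectation. Summing over players gives revenue at least $(1-1/M)V_M$. $\square$

## E DISCUSSIONS

**Size of dual certificates** For finite types, the certificates of Jiang et al. (2026) consist of virtual values $\Phi_{ij}(t)$ and certify the bound $\mathbb E\sum_j(\max_i\Phi_{ij})_+$. They rest on the inequality $\mathrm{Rev}\le\mathbb E\sum_{i,j}\Phi_{ij}x_{ij}$, which uses only truthfulness. If all $\Phi_{ij}\le M$, then

$$\sum_{i,j}\Phi_{ij}x_{ij}-Me\ \le\ \sum_j\big(\max_i\Phi_{ij}\big)_+ ,$$

so the certified bound is at least $\mathrm{OPT}_M$. In the market of Theorem 3.2, every certificate with error below 3% must therefore contain a virtual value above $2^{m/7}$, although all values are at most $1$.

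**Scope of the lower bounds** Our priors correlate each player's values across items. The densities in Theorem 3.1 also vanish at the boundary of the cube, and its proof uses their thin upper tails. We do not determine whether a finite penalty is exact when item values are independent, or when densities are bounded away from zero. In particular, for the uniform prior we prove only the rate in Proposition 5.2.
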